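\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Tracy--Widom limit for a normalized impropriety test of non-Gaussian circular vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roy's impropriety test is calibrated in high dimension by a Tracy--Widom law derived for Gaussian data. We show that the same calibration holds on a nonparametric class of circular laws once the observations are reweighted by Tyler's weights. The ratio of the sample size $M$ to the dimension $N$ tends to a finite limit larger than two, and the observations are independent. Up to a common linear map and arbitrary amplitudes, they are assumed to have norms of order $\sqrt N$, and one-dimensional marginals with bounded densities and bounded moments of every order. They need not have independent coordinates, a common covariance or concentrated quadratic forms. The limit holds conditionally on the sample up to its $M$ phases. It follows from an edge universality theorem for deterministic incoherent projections that satisfy a spectral gap condition.
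\end{abstract}

\section{Introduction}

A random vector $\bz\in\mathbb C^N$ is \emph{circular} when $e^{i\theta}\bz$ has the law of $\bz$ for every $\theta$. The standard tests of this hypothesis look for \emph{impropriety}, that is, correlation between $\bz$ and its conjugate \cite{SS,WR}. They are functions of the squared sample impropriety coefficients $r_1\ge\dots\ge r_N$, and Roy's test rejects when $r_1$ is large. Chatelain, Le Bihan and Manton \cite{CLM} studied these tests when the sample size $M$ is proportional to $N$. For circular Gaussian data the $r_n$ form a real Jacobi ensemble, and from \cite{J} they deduced a Tracy--Widom limit for $r_1$.

The applications that motivate this regime, such as large antenna arrays and imaging, involve data that are neither Gaussian nor homogeneous. In fixed dimension, kurtosis corrections \cite{OK} and nonparametric tests \cite{HLM} are available. In high dimension the Jacobi density is lost, and unequal amplitudes alone can drive the false alarm probability of Roy's test to one (Section~\ref{sec:ex}). It is therefore natural to ask whether circularity itself, without a parametric model, can determine the threshold.

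We show that it can. Rescale the observations so that they all have the same leverage, which is what Tyler's estimator does, and compute the $r_n$ from the rescaled sample. Put
\begin{equation}\label{eq:scale}
\rho=\frac NM,\qquad e_M=4\rho(1-\rho),\qquad
\sigma_M^3=\frac{16\rho(1-\rho)(1-2\rho)^4}{M^2}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that $(r_1-e_M)/\sigma_M$ converges to the Tracy--Widom law $\mathcal{TW}_1$. It holds for independent circular observations under conditions (A1)--(A3) below, which concern only norms and one-dimensional marginals. Nothing in \eqref{eq:scale} has to be estimated. The proof has two parts. First, the rescaled sample spans a subspace of $\mathbb C^M$ that is incoherent and has a spectral gap. Second, for every \emph{deterministic} subspace of this kind, $M$ independent uniform phases suffice to produce the Tracy--Widom law.

Throughout, $M/N\to\gamma\in(2,\infty)$. We write $A^*$ for the conjugate transpose, $\|A\|_F$ for the Frobenius norm and $|A|_\infty$ for the largest modulus of an entry. The norm $\|\cdot\|$ is the operator norm, or the Euclidean norm for vectors and tensors. Constants $c,C>0$ do not depend on $M$. An event holds with high probability (w.h.p.) if its complement has probability $O(M^{-k})$ for every $k$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le M^\eps B$ w.h.p.\ for every $\eps>0$. For quantities bounded by a power of $M$, such estimates pass to expectations.

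Section~\ref{sec:coef} introduces the normalized coefficients and the estimates on which their analysis rests. Section~\ref{sec:test} derives the null law of Roy's statistic. Examples, related work and concluding remarks occupy Sections~\ref{sec:ex}--\ref{sec:conc}. The longer proofs are in the appendices.

\section{Impropriety coefficients}\label{sec:coef}

\subsection{Testing problem}

Our null hypothesis $H_0$ is that $\bz_m=c_mA\by_m$ for $1\le m\le M$. The nonsingular matrix $A$ and the amplitudes $c_m>0$ are arbitrary. The $\by_m\in\mathbb C^N$ are independent and circular, but need not be identically distributed. They satisfy the following conditions, with constants independent of $M$, of $m$ and of the unit vector $v\in\mathbb C^N$.
\begin{itemize}
\item[(A1)] With probability tending to one, $N/C_0\le\|\by_m\|^2\le C_0N$ for all $m$.
\item[(A2)] $\E|v^*\by_m|^p\le C_p$ for every $p\ge1$.
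\item[(A3)] $v^*\by_m$ has a density on $\mathbb C$ bounded by $C_0$.
\end{itemize}

\subsection{Invariant statistics}

Given weights $d_m>0$, form the $M\times N$ matrix with rows $\sqrt{d_m}\,\bz_m^T$. Let the columns of $Q$ be an orthonormal basis of its column space, and let $P=QQ^*$. Then
\[
\overline{P_{mn}}=\sqrt{d_md_n}\;\bz_m^*\Big(\sum_kd_k\bz_k\bz_k^*\Big)^{-1}\bz_n .
\]
The impropriety coefficients $l_1\ge\dots\ge l_N$ of the weighted sample are the singular values of $Q^TQ$, and $r_n=l_n^2$. The choice $d_m=1$ gives the statistics of \cite{CLM}.

Suppose that any $N$ observations are linearly independent, which holds almost surely by (A3). Then there are weights, unique up to a common factor, such that $P_{mm}=\rho$ for all $m$. They are $d_m=1/(\bz_m^*\widehat\Sigma^{-1}\bz_m)$, where $\widehat\Sigma$ is Tyler's estimator \cite{T,PC}. We call the resulting $P$ and $r_n$ \emph{normalized}. They do not depend on $A$ or on the $c_m$.

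Fix a sequence $1\le K_0=M^{o(1)}$. An orthogonal projection $P$ of rank $N$ on $\mathbb C^M$ is called \emph{regular} if
\begin{align}
&|P-\rho I|_\infty\le K_0M^{-1/2},\label{eq:F1}\\
&\sum_{m,n}|P_{mn}|^2(f_m-f_n)^2\ge K_0^{-1}\|f\|^2\quad\text{for all }f\in\mathbb R^M\text{ with }\sum_mf_m=0.\label{eq:F2}
\end{align}

\begin{proposition}[Regularity of the normalized sample]\label{prop:reg}
Under $H_0$, there is a deterministic $K_0=M^{o(1)}$ such that the normalized projection is regular with probability tending to one.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:reg}.
\end{proof}

Multiply each $\bz_m$ by $e^{i\theta_m/2}$, where the $\theta_m$ are uniform on $[0,2\pi)$, independent of each other and of the sample. Under $H_0$ this changes neither the law of the sample nor the weights. It replaces $Q^TQ$ by
\begin{equation}\label{eq:model}
Q^T\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_M})\,Q .
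\end{equation}
We may therefore condition on $P$. In the \emph{phase model}, $P$ is deterministic and regular, and the $l_n$ are the singular values of \eqref{eq:model}. A limit valid for every regular sequence is uniform over regular projections. By Proposition~\ref{prop:reg}, it transfers to the normalized coefficients under $H_0$.

\subsection{Real augmented representation}

Identify $\mathbb C^M$ with $\mathbb R^{2M}$, so that each \emph{site} $m$ carries two coordinates. Let $\bQ$ and $\mathbf P=\bQ\bQ^T$ be the real forms of $Q$ and $P$. Define
\[
D=\bigoplus_{m=1}^M\begin{pmatrix}\cos\theta_m&-\sin\theta_m\\-\sin\theta_m&-\cos\theta_m\end{pmatrix},
\qquad J_m=\partial_mD,\qquad \partial_m=\frac{\partial}{\partial\theta_m}.
\]
Then $D^2=I$. The matrix $J_m$ is a symmetric traceless involution on site $m$, and it vanishes elsewhere. Put
\[
b=\sqrt{\rho(1-\rho)},\qquad q=\sqrt{(1-\rho)/\rho},\qquad a=q-1/q .
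\]
Thus $1/b=q+1/q$, and $a$ is bounded below because $\gamma>2$. The real symmetric matrix $H=\bQ^TD\bQ/b$ has eigenvalues $\pm l_n/b$, by Takagi's factorization of \eqref{eq:model}. We denote them by $x_1\ge\dots\ge x_{2N}$.

Let $R=(\mathbf P-\rho I)/b$ and $L=R^{-1}=\mathbf P/b-qI$. They satisfy $R^2=I+aR$ and $L^2+aL=I$. For non-real $u$ in the unit disc, set
\[
z=u+1/u,\qquad G(z)=(z-H)^{-1},\qquad Y(u)=(L-uD)^{-1},\qquad V=qI+uD .
\]
Note that $Y^T=Y$ and $Y(u)^*=Y(\bar u)$.

\begin{lemma}[Resolvent identities]\label{lem:id}
For every $P$ and all phases,
\begin{gather}
Y=\frac{q^2-u^2}{bu}V^{-1}\bQ G\bQ^TV^{-1}-V^{-1},\qquad Y\bQ=\frac{q^2-u^2}{u}V^{-1}\bQ G,\label{eq:YG}\\
\tr G=\frac ua\tr Y+\frac{2Nq^2u}{q^2-u^2},\qquad au\tr(DY)=(1-u^2)\tr Y,\label{eq:tr}\\
(1-|u|^2)Y^*Y=I+\bar uY^*D+uDY+a\,\frac{uY-\bar uY^*}{u-\bar u},\label{eq:ward}\\
\partial_mY=uYJ_mY,\qquad \partial_m\tr G=-\partial_z\big[u\tr(J_mY)\big].\label{eq:der}
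\end{gather}
\end{lemma}
\begin{proof}
We have $L-uD=\bQ\bQ^T/b-V$ and $V^{-1}=(qI-uD)/(q^2-u^2)$. Hence $\bQ^TV^{-1}\bQ-bI=bu(z-H)/(q^2-u^2)$, and Woodbury's formula gives \eqref{eq:YG}. Taking the trace gives the first identity in \eqref{eq:tr}. The same computation shows that $\det(L-uD)/\det(z-H)$ does not depend on the phases, and differentiation gives \eqref{eq:der}. The two remaining identities are $\tr[(L^2+aL-I)Y]=0$ and $Y^*(L^2+aL-I)Y=0$. They are expanded with $LY=I+uDY$, $\tr L=-2Ma$ and $Y-Y^*=(u-\bar u)Y^*DY$.
\end{proof}

\subsection{Eigenvalue and eigenvector estimates}

Write $u=\sqrt{1-\eta}\,e^{-i\tau}$, and put
\[
\Psi=(M\eta)^{-1/2},\qquad\kappa=\Psi/|\tau| .
\]
By \eqref{eq:YG}, $\|Y\|\le C/(\eta|\tau|)$ for $|\tau|\le1/2$. Let $\mathbb D_\eps$ be the set where $M^{-1/3+\eps}\le\eta\le1-M^{-2}$ and $M^{-1/3+\eps}\le|\tau|\le1/2$. On this set $\kappa\le M^{-\eps}$.

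For a $2M\times2M$ matrix $A$, let $A_{[m]}$ be its $2\times 2$ diagonal block at site $m$, and let $\av A=\tr A/(2M)$. Let $\cB$ be the space of complex block diagonal matrices with the Frobenius norm. Let $\pi$ be the orthogonal projection onto $\cB$, and put $\Pi A=\av AI$. For $Y_1,Y_2\in\{Y,Y^*\}$, define an operator on $\cB$ by $\cT[\Delta]=\pi(Y_1\Delta Y_2)$.

\begin{proposition}[Local law]\label{prop:ll}
In the phase model, for fixed $\eps>0$ and simultaneously for all $u\in\mathbb D_\eps$,
\[
|Y|_\infty\prec\Psi,\qquad\|\cT(1-\Pi)\|\prec1+\kappa/\eta .
\]
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:ll}.
\end{proof}

\begin{corollary}[Limiting empirical distribution]
Under $H_0$, the empirical distribution of the normalized $r_n$ converges weakly, in probability, to the law found for Gaussian data in \cite{CLM}. Its density is $\sqrt{4(\gamma-1)/r-\gamma^2}\,/(2\pi(1-r))$ on $(0,4(\gamma-1)/\gamma^2)$.
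\end{corollary}
\begin{proof}
By \eqref{eq:tr}, $\tr G/(2N)\to u/(1-u^2/(\gamma-1))$ on an open set of values of $u$. This is the Stieltjes transform of the Kesten--McKay law of degree $\gamma$ on $[-2,2]$. Its image under $x\mapsto(\gamma-1)x^2/\gamma^2$ has the stated density.
\end{proof}

The next estimate expresses that eigenvectors near the edge have Gaussian fourth moments on average over the sites. It is essential that its exponent does not deteriorate as $\eps\to0$.

\begin{proposition}[Fourth moments]\label{prop:wick}
In the phase model, fix $0<\eps\le1/100$, take $\eta=\tau=M^{-1/3+\eps}$, and put $X=\sqrt\eta\,Y$. There is a random variable $\Xi\ge0$ with $\E\,\Xi^2\prec M^{-1/6}$ and the following property. For all matrices $B,B'$ and all $\alpha\in\{1,2\}^4$, the matrices $W=XBX^*$ and $W'=XB'X^*$ satisfy
\begin{multline*}
\Big|\frac1M\sum_m(W_{[m]})_{\alpha_1\alpha_2}(W'_{[m]})_{\alpha_3\alpha_4}-\delta_{\alpha_1\alpha_2}\delta_{\alpha_3\alpha_4}\av W\av{W'}\\
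-\frac{\delta_{\alpha_1\alpha_3}\delta_{\alpha_2\alpha_4}\tr(W^TW')+\delta_{\alpha_1\alpha_4}\delta_{\alpha_2\alpha_3}\tr(WW')}{4M^2}\Big|\le\Xi\,\|B\|_F\|B'\|_F .
\end{multline*}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:wick}.
\end{proof}

\section{Testing for impropriety}\label{sec:test}

\subsection{Loop equations at the edge}

Define
\[
\lambda=\Big(\frac{a^2}{2M}\Big)^{1/3},\qquad\xi_n=\frac{x_n-2}{\lambda^2},\qquad
s(w)=\sum_{n=1}^{2N}\frac1{\xi_n-w}+\frac{2qN\lambda^2}a .
\]
Let $s[w,w']=(s(w)-s(w'))/(w-w')$, extended holomorphically to $w=w'$.

\begin{proposition}[Loop equations]\label{prop:loop}
In the phase model, fix $k\ge0$ and $c>0$. Let $w,w_1,\dots,w_k$ have imaginary parts at least $c$ in absolute value and moduli at most $\varrho$, where $1\le\varrho\le M^{1/100}$. Then, uniformly,
\begin{equation}\label{eq:loop}
\E\Big[\big(s(w)^2-w+s'(w)\big)\prod_{j}s(w_j)+2\sum_j\partial_{w_j}s[w,w_j]\prod_{i\ne j}s(w_i)\Big]\prec\varrho^{C_k}M^{-1/200}.
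\end{equation}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:loop}.
\end{proof}

\subsection{Roy's test}

The Airy$_1$ point process is the edge limit of the Gaussian orthogonal ensemble. Its largest point has law $\mathcal{TW}_1$.

\begin{theorem}[Conditional null distribution]\label{thm:phase}
Let $M/N\to\gamma\in(2,\infty)$. Let $P=QQ^*$ be deterministic and satisfy \eqref{eq:F1}--\eqref{eq:F2} with $K_0=M^{o(1)}$. Let $r_n$ be the squared singular values of \eqref{eq:model} for independent uniform phases. For every fixed $k$, the vector $\big((r_n-e_M)/\sigma_M\big)_{n\le k}$ converges in law to the $k$ largest points of the Airy$_1$ process.
\end{theorem}
\begin{proof}
We use the case $\beta=1$ of a theorem of Bourgade and Huang \cite[Thm.~1.12]{BH}. It applies when $s$ is the Stieltjes transform of a random configuration of $2N$ real points plus a real constant. Suppose that, for every $k$, the left side of \eqref{eq:loop} tends to zero uniformly for $w,w_1,\dots,w_k$ in compact subsets of $\mathbb C\setminus\mathbb R$. Then the configuration converges in law to the Airy$_1$ process in the vague topology.

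Proposition~\ref{prop:loop} verifies this hypothesis for $\{\xi_n\}$. Vague convergence leaves open the possibility that points escape to $+\infty$. Appendix~\ref{app:tight} excludes it by proving
\begin{equation}\label{eq:tight}
\lim_{t\to\infty}\limsup_{M\to\infty}\Pr(\xi_1>t)=0 .
\end{equation}
Hence $(\xi_1,\dots,\xi_k)$ converges. Finally $r_n=b^2(2+\lambda^2\xi_n)^2$, $4b^2=e_M$ and $4b^2\lambda^2=\sigma_M$.
\end{proof}

\begin{theorem}[Null distribution of the normalized Roy test]\label{thm:main}
Let $M/N\to\gamma\in(2,\infty)$, and assume $H_0$, including (A1)--(A3). The normalized coefficients satisfy the conclusion of Theorem~\ref{thm:phase}. In particular, if $t_\alpha$ is the $1-\alpha$ quantile of $\mathcal{TW}_1$, then
\[
\Pr\big(r_1>e_M+\sigma_Mt_\alpha\big)\longrightarrow\alpha .
\]
\end{theorem}
\begin{proof}
Randomize the phases as in \eqref{eq:model} and condition on the original sample. Then apply Proposition~\ref{prop:reg} and Theorem~\ref{thm:phase}.
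\end{proof}

Up to the logit change of variable and negligible terms, this threshold is the Gaussian one of \cite{CLM}. For sufficiently homogeneous data the reweighting can be omitted.

\begin{corollary}[Unweighted statistic]
Assume $H_0$ with $c_m=1$. Suppose also that $\by_m^*B\by_m-\tr B\prec\|B\|_F$, uniformly in $m$ and in deterministic $B$. Then Theorem~\ref{thm:main} holds with $d_m=1$.
\end{corollary}
\begin{proof}
Work on the event of Step 1 of Appendix~\ref{app:reg}. Step 3 of that appendix gives \eqref{eq:F2}. Put $\Sigma=\sum_n\by_n\by_n^*$ and $\Sigma_m=\Sigma-\by_m\by_m^*$, so that $\Sigma_m\ge cMI$. For $m\ne n$, independence gives $|P_{mn}|\le|\by_m^*\Sigma_m^{-1}\by_n|\prec M^{-1/2}$. Moreover,
\[
\frac{P_{mm}}{1-P_{mm}}=\by_m^*\Sigma_m^{-1}\by_m=\tr\Sigma^{-1}+O_\prec(M^{-1/2}).
\]
The $P_{mm}$ have mean $\rho$, so \eqref{eq:F1} follows and Theorem~\ref{thm:phase} applies.
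\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Laws covered by $H_0$}
Theorem~\ref{thm:main} applies to independent observations from each of the following models, with arbitrary amplitudes $c_m$.
\begin{itemize}
\item \emph{Heterogeneous noise.} Given a covariance matrix with spectrum in $[1/C,C]$, the vector $\by_m$ is circular Gaussian. The covariance may be random and may depend on $m$.
\item \emph{Interference plus noise.} The vector $\by_m$ is the sum of standard circular Gaussian noise and any independent circular vector that satisfies (A2) and has norm $O(\sqrt N)$.
\item \emph{Log-concave laws.} The vector $\by_m$ is circular, isotropic and log-concave.
\end{itemize}

\subsection{Role of the normalization and of the gap}
Take standard circular Gaussian $\by_m$. Let $c_m=1$ for $m\le\gamma'N$, where $2<\gamma'<\gamma$, and let the other amplitudes tend to zero fast enough. The unweighted $r_1$ then tends to $4(\gamma'-1)/\gamma'^2$, which exceeds $\lim e_M$. The unweighted test rejects with probability tending to one, whereas the normalized test is unaffected.

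Condition \eqref{eq:F2} cannot be dropped from Theorem~\ref{thm:phase}. If $P'$ is regular, then $P'\oplus P'$ satisfies \eqref{eq:F1}. The limit of $(r_1-e_M)/\sigma_M$ is then $2^{2/3}$ times the maximum of two independent $\mathcal{TW}_1$ variables.

\section{Relation with existing work}

\subsection*{Universality under product structure or concentration}
For canonical correlations between two independent vectors with independent coordinates, the Tracy--Widom limit is proved in \cite{Ya}. As stressed in \cite{CLM}, a vector and its conjugate are never independent. For sample covariance matrices with dependent coordinates, the local laws and edge limits of \cite{FMPW,QF} assume concentration of quadratic forms. The weights of Tyler's estimator are shown to be nearly equal in \cite{RKN}, also under concentration hypotheses. No such hypothesis is made in $H_0$, and the weights need not be close to each other.

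\subsection*{Frames with little randomness}
Random subsets of deterministic frames were conjectured in \cite{HZG} to have Jacobi-type spectra. Kunisky \cite{Ku} proved the global law under an incoherence condition of the form \eqref{eq:F1}, and asked about fluctuations of the largest eigenvalue beyond the invariant case. Model \eqref{eq:model} is different, since it compares a subspace with its own conjugate. A gap condition like \eqref{eq:F2} appears in Tanner's conjecture on unitary matrices with random phases \cite{Ta}.

\subsection*{Origin of the methods}
The matrix $Y$ is a non-backtracking resolvent, and Lemma~\ref{lem:id} is in the spirit of the Ihara--Bass formula. Appendix~\ref{app:ll} adapts the method of random characteristics \cite{vSW} to a flow of the phases alone. Matrix concentration and $\ell^p$ resolvent bounds have also been used for diagonal disorder in \cite{BDH}. The tensor flow of Appendix~\ref{app:wick} is related in purpose to the eigenvector moment flow \cite{BY}. Microscopic loop equations were used for edge universality in \cite{HMY}, and the fact that they determine the limit is due to \cite{BH}. The last step of Appendix~\ref{app:tight} follows an idea of \cite{BMP}. Deriving strong convexity of Tyler's objective from an expansion property follows \cite{FM}.

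\section{Concluding remarks}\label{sec:conc}
Under (A1)--(A3), the Gaussian calibration of Roy's test is a consequence of circularity and equal leverages. The quantities in \eqref{eq:F1}--\eqref{eq:F2} can moreover be computed from the sample. Our results concern the null hypothesis only. They do not address the power of the normalized test, the fluctuations of the likelihood ratio statistic or the boundary case $\gamma=2$. Nor do they cover constellations that are invariant under only finitely many rotations.

\appendices

\section{Proof of Proposition~\ref{prop:reg} (regularity)}\label{app:reg}

By invariance we take $\bz_m=\by_m$. Below, $\delta>0$ is a small constant, chosen at the end of Step 2.

\emph{Step 1: a typical event.} With probability tending to one, the bounds in (A1) and the following statements hold.
\begin{itemize}
\item[(a)] $\sum_m\by_m\by_m^*\le CMI$.
\item[(b)] $\sum_{n\ne m}|\by_m^*\by_n|^4\le CM^3$ for all $m$.
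\item[(c)] If $k\le N$ and $|\mathcal I|\ge k+2\delta M$, then $\sum_{m\in\mathcal I}\by_m\by_m^*$ has $k$ eigenvalues that are at least $c_\delta M$.
\end{itemize}
For (a) we use a special case of \cite[Thm.~2.1]{GLPT}. Let a real matrix have $M$ independent columns whose one-dimensional marginals have uniformly bounded tenth moments. Then, with probability tending to one, its norm is at most $C$ times the sum of $\sqrt M$ and the largest column norm. We apply this to the $\by_m$ as vectors of $\mathbb R^{2N}$.

For (b), condition on $\by_m$ and divide by $\|\by_m\|^4$. The terms are independent with bounded moments. By the fourth moment inequality, their sum exceeds $CM$ with probability $O(M^{-2})$.

For (c), let $\mathbb C^k$ be the span of the first $k$ coordinates. By the min-max principle, it suffices to find $h>0$ such that every unit $v\in\mathbb C^k$ has fewer than $k+\delta M$ indices with $|v^*\by_m|\le h$. Take a net of the sphere of mesh $ch\sqrt\delta$, of size at most $(C/(h\sqrt\delta))^{2k}$. By (a), moving $v$ to the net changes at most $\delta M/2$ of the products by more than $h$. A bad $v$ thus gives a net point with $k+\delta M/2$ products of modulus at most $2h$. By (A3), the total probability is at most
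\[
\sum_{k\le N}2^M\big(C/(h\sqrt\delta)\big)^{2k}(Ch^2)^{k+\delta M/2},
\]
which tends to zero for small $h$.

\emph{Step 2: the weights are comparable.} Consider the whole sample, or the sample with one observation removed, and let $M'$ be its size. Scale its Tyler weights to have median one, and put $\Sigma=\sum d_m\by_m\by_m^*$. Thus $d_m\by_m^*\Sigma^{-1}\by_m=N/M'<1/2$. Since $\gamma>2$, we have $M'/2\ge N+2\delta M$ for small $\delta$. So (c) gives $\Sigma\ge c_\delta MI$, and hence $d_m\ge c$.

Let $n(T)$ be the number of weights above $T$, and take $T'\ge T\ge1$. Put $k=\min(N,\lfloor n(T')-2\delta M\rfloor)$. If $k\ge1$, then by (c) the top $k$ eigenvalues of $\Sigma$ are at least $c_\delta T'M$. With $E$ the corresponding spectral projection, (a) gives
\[
k=\sum_md_m\,\by_m^*E\Sigma^{-1}\by_m\le\frac N{M'}n(T)+\frac{CTN}{c_\delta T'} .
\]
For $T'=C_\delta T$ the last term is at most $\delta M$. Since $n(T)\le M'/2$, the right side is less than $N$. Therefore $n(C_\delta T)\le n(T)/2+4\delta M$. After a bounded number of iterations, $n(T_\delta)\le9\delta M$ for a constant $T_\delta$.

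Let $d_m$ be the largest weight and $\Sigma_m=\Sigma-d_m\by_m\by_m^*$. Then
\[
1\ge\frac N{M'-N}=d_m\by_m^*\Sigma_m^{-1}\by_m\ge\frac{d_m\|\by_m\|^4}{\by_m^*\Sigma_m\by_m}.
\]
Split the denominator according to whether $d_n\le T_\delta$. Using (a), (b) and Cauchy--Schwarz, we obtain $d_m\le CT_\delta+C\sqrt\delta\,d_m$, with $C$ independent of $\delta$. For small $\delta$, all weights thus lie in a fixed interval $[c,C]$.

\emph{Step 3: the gap.} Take any weights in a fixed interval $[c,C]$. If $|\mathcal I|\le M/2$, then (a), and (c) applied to the complement of $\mathcal I$, give
\[
\sum_{m\in\mathcal I,\,n\notin\mathcal I}|P_{mn}|^2=\sum_{m\in\mathcal I}d_m\by_m^*\Sigma^{-1}\Big(\sum_{n\notin\mathcal I}d_n\by_n\by_n^*\Big)\Sigma^{-1}\by_m\ge c|\mathcal I| .
\]
Since $\sum_n|P_{mn}|^2\le1$, Cheeger's inequality yields \eqref{eq:F2} with a constant in place of $K_0$.

\emph{Step 4: incoherence.} The function $\varphi(f)=\log\det\sum e^{f_n}\by_n\by_n^*-\rho\sum f_n$ has gradient $(P_{nn}-\rho)_n$. Its Hessian is the form $g\mapsto\frac12\sum|P_{mn}|^2(g_m-g_n)^2$. By Step 3, it is uniformly strongly convex modulo constants on every fixed cube.

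Fix $m$. Let $\tilde d_n$, $n\ne m$, be the weights of the sample without $\by_m$, and put $\tilde\Sigma=\sum_{n\ne m}\tilde d_n\by_n\by_n^*$. These do not depend on $\by_m$. Define $\tilde d_m$ by $\tilde d_m\by_m^*\tilde\Sigma^{-1}\by_m=\rho/(1-\rho)$. By Step 2, all the $\tilde d_n$ lie in $[c,C]$. By the Sherman--Morrison formula, the associated projection satisfies $\tilde P_{mm}=\rho$ and, for $n\ne m$,
\[
|\tilde P_{mn}|\le C|\by_m^*\tilde\Sigma^{-1}\by_n|,\qquad\tilde P_{nn}=\frac N{M-1}-\frac{|\tilde P_{mn}|^2}{1-\rho}.
\]
By (A2) and independence, $|\by_m^*\tilde\Sigma^{-1}\by_n|\prec\|\tilde\Sigma^{-1}\by_n\|$. On the event of Step 1 this norm is $O(M^{-1/2})$, so $\|\nabla\varphi(\log\tilde d)\|\prec M^{-1/2}$. Strong convexity gives $\|\log d-\log\tilde d\|\prec M^{-1/2}$ after a common rescaling.

The ranges of $P$ and $\tilde P$ therefore differ by a diagonal matrix $I+O_\prec(M^{-1/2})$. Hence $\|P-\tilde P\|\prec M^{-1/2}$ and $|P_{mn}|\prec M^{-1/2}$ on that event. A union bound gives \eqref{eq:F1} with $K_0=M^\eps$ for every $\eps>0$. It remains to let $\eps$ tend to zero slowly. \qed

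\section{Proof of Proposition~\ref{prop:ll} (local law)}\label{app:ll}

All quantities have Lipschitz constants bounded by a power of $M$, so it suffices to treat one $u\in\mathbb D_\eps$ with uniform bounds. Put $\omega=e^{-i\tau}$, $\ell=\log M$ and $K=M^\delta$, where $0<\delta\le\eps/20$ is arbitrary. We may assume $K_0\ge\ell^5$.

\emph{Step 1: the flow.} Start from independent uniform phases at $t_0=M^{-2}$. Let $d\theta_m=t^{-1/2}dB_m$, with independent Brownian motions $B_m$. The phases remain independent and uniform at each time. Let $u(t)=\omega\sqrt t$, so that $\eta=1-t$, and run until the prescribed $u$ is reached. It\^o's formula gives $d(\sqrt tD)=\sum_mJ_m\,dB_m$. Hence
\begin{equation}\label{eq:flow}
dY=\omega\sum_mYJ_mY\,dB_m+\omega^2Y\cS[Y]Y\,dt,\qquad\cS[A]=\sum_mJ_mAJ_m .
\end{equation}
Here $\cS=\cS\pi$, and on $\cB$ the map $\cS$ is a self-adjoint involution that fixes $I$.

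Initially $\|Y-R\|\le C/M$, so $|Y|_\infty\le CK_0\Psi$. Let $T_1$ be the first time at which $|Y|_\infty=K\Psi$, or the final time if there is none. Up to $T_1$, \eqref{eq:ward} and its conjugate give
\begin{equation}\label{eq:rows}
|\eta Y^*Y-I|_\infty+|\eta YY^*-I|_\infty\le CK\kappa .
\end{equation}
For $\Delta\in\cB$, the norms $\|\Delta Y_i\|_F$ and $\|Y_i\Delta\|_F$ are thus at most $(1+CK\kappa)\eta^{-1/2}\|\Delta\|_F$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Tnorm}
\|\cT\|\le(1+CK\kappa)/\eta,\qquad|Y_1\Delta Y_2|_\infty\le C|\Delta|_\infty/\eta .
\end{equation}
We use Gronwall's lemma in the following form, valid for $\alpha\ge1$ and a constant $A$:
\begin{equation}\label{eq:gron}
f(t)\le A\eta^{-\alpha}+\int_{t_0}^t\frac{1+CK\kappa}\eta f\,dt'\ \text{ for all }t
\quad\Longrightarrow\quad f(t)\le C\ell A\eta^{-\alpha}.
\end{equation}

\emph{Step 2: a stability bound.} Let $\omega_i=\omega$ if $Y_i=Y$, and $\omega_i=\bar\omega$ otherwise. Define
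\[
\cT_R[\Delta]=\pi(R\Delta R),\qquad\cT_0=(1-\Pi)\cT_R(1-\Pi),\qquad\cA(t)=\omega_1\omega_2\int_{t_0}^t\cS\,dt' .
\]
From $R^2=I+aR$ and \eqref{eq:F1}, we get $\|\cT_R\|\le1+CK_0M^{-1/2}$ and $\|\Pi\cT_R(1-\Pi)\|\le CK_0M^{-1/2}$. We claim that w.h.p., for all $t$,
\begin{equation}\label{eq:stab}
\|(1-\cA\cT_0)^{-1}\|\le CK_0 .
\end{equation}
Both $\cT_0$ and $\cS$ preserve the three orthogonal subspaces of $\cB$ whose blocks are respectively scalar, antisymmetric, and symmetric traceless.

On the first two, $\cT_R$ acts as the matrix $S=(|P_{mn}-\rho\delta_{mn}|^2/b^2)$. Since $(|P_{mn}|^2)$ is positive semidefinite, $S\ge-q^{-2}-o(1)$. The row sums of $S$ are $1+O(K_0M^{-1/2})$, so \eqref{eq:F2} gives $\|\cT_0\|\le1-1/K_0$ on scalar blocks. On antisymmetric blocks $\cS=-1$, and $1-\cA\cT_0=1+\omega_1\omega_2(t-t_0)S$. This has a bounded inverse, because $\Re\omega_1\omega_2>0$ and $q^{-2}$ stays below one.

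On the plane of symmetric traceless blocks at site $m$, $\cS$ is the reflection that fixes $J_m$. So $\cA$ has norm $|\int_{t_0}^te^{2i\theta_m}dt'|$ there. Split $[1/2,3/4]$ into $n=\lceil\ell^2\rceil$ equal intervals $\mathcal I$. The variables $|\mathcal I|-|\int_{\mathcal I}e^{2i\theta_m}|$ are independent. By Brownian scaling, each exceeds $cn^{-2}$ with probability at least $c$. Thus w.h.p.\ $\|\cA\|\le1-c\ell^{-4}$ on this subspace for all $t$. This proves \eqref{eq:stab}.

\emph{Step 3: the operator $\cT$.} By \eqref{eq:flow},
\[
d\cT=\omega_1\omega_2\cT\cS\cT\,dt+\mathcal E\,dt+\sum_m\mathcal N_m\,dB_m .
\]
Here $\mathcal E[\Delta]$ is $\omega_1^2\pi(Y_1\cS[Y_1]Y_1\Delta Y_2)$ and $\mathcal N_m[\Delta]$ is $\omega_1\pi(Y_1J_mY_1\Delta Y_2)$, each plus the analogous term from $dY_2$.

The map $\Delta\mapsto\pi(A\Delta A')$ has Frobenius norm at most $2\|A\|_F|A'|_\infty$. Up to $T_1$, therefore,
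\[
\|\mathcal E\|\le C(K\Psi)^2\|Y\|\|Y\|_F\le CK^2\kappa/\eta^2 .
\]
The matrix $Y_1J_mY_1$ is a sum of four matrices $xy^T$ with $|x|_\infty,|y|_\infty\le K\Psi$. Also $\|\pi(xy^T\Delta Y_2)\|_F\le C|x|_\infty|y|_\infty\|Y\|\|\Delta\|_F$. Hence
\[
\sum_m\|\mathcal N_m\|^2\le CM(K\Psi)^4\|Y\|^2\le CK^4\kappa^2/\eta^3 .
\]
The quadratic equation becomes linear for $\mathcal D=\cT(1-\Pi)(1-\cA\cT_0)-\cT_0$. Since $\cS$ commutes with $\Pi$,
\[
d\mathcal D=\omega_1\omega_2\cT\cS\mathcal D\,dt+\Big(\mathcal E\,dt+\sum_m\mathcal N_m\,dB_m\Big)(1-\Pi)(1-\cA\cT_0),
\]
and $\|\mathcal D(t_0)\|\le CK_0M^{-1/2}$.

We use the standard matrix martingale inequality (cf.\ \cite{Tr}). If $n\times n$ integrands satisfy $\int\sum_m\|N_m\|^2dt\le v$, then
\[
\Pr\Big(\sup_t\Big\|\int^t\sum_mN_m\,dB_m\Big\|\ge x\Big)\le2ne^{-x^2/(2v)} .
\]
It follows from It\^o's formula for the trace exponential of the Hermitian dilation. Apply it at dyadic values of $\eta$. W.h.p., the initial value and the two integrated error terms are at most $C\ell K^2\kappa/\eta$ up to $T_1$. By \eqref{eq:Tnorm} and \eqref{eq:gron}, $\|\mathcal D\|\le K^3\kappa/\eta$. Now $\cT(1-\Pi)=(\cT_0+\mathcal D)(1-\cA\cT_0)^{-1}$ and $\Pi\cT_0=0$. So w.h.p., up to $T_1$,
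\begin{equation}\label{eq:T}
\|\cT(1-\Pi)\|\le CK_0+K^4\kappa/\eta,\qquad\|\Pi\cT(1-\Pi)\|\le K^4\kappa/\eta .
\end{equation}

\emph{Step 4: the trace.} Take $Y_1=Y_2=Y$, and stop also if \eqref{eq:T} fails. The drift of $\av Y$ is
\[
\omega^2\av{\cT\cS[Y]}=\omega^2\av{\cT[I]}\av Y+O(K^5\kappa\Psi/\eta).
\]
The $J_m/\sqrt2$ are orthonormal and traceless. So the rate of quadratic variation is $\sum_m|\av{\cT[J_m]}|^2\le K^8\kappa^2/(M\eta^2)$. Initially $\av Y=O(1/M)$, because $\tr R=0$. The martingale inequality and \eqref{eq:gron} give, w.h.p.\ up to $T_1$,
\begin{equation}\label{eq:avg}
|\av Y|\le K^6\kappa\Psi\le\Psi .
\end{equation}

\emph{Step 5: the entries.} Let $T$ be the minimum of $T_1$ and the first time at which \eqref{eq:T} or \eqref{eq:avg} fails. W.h.p.\ $T=T_1$. Fix an even $p\ge4$, on which constants may now depend. Let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability on the entries considered: all entries, one row, or the entries of the diagonal blocks.

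By \eqref{eq:Tnorm}, \eqref{eq:T} and the Riesz--Thorin theorem, $\cT(1-\Pi)$ has norm at most $C\beta$ on $L^{p/2}$ and on $L^p$, where
\[
\beta=\eta^{-1}\min(1,K_0\eta+K^4\kappa)^{2/p},\qquad\int\beta\,dt\le\log K_0+C .
\]
The bound $\|Y\Delta Y\|_F\le C\|Y\|\eta^{-1/2}\|\Delta\|_F$ reads $\|Y\Delta Y\|_2\le C\kappa\eta^{-1}\|\Delta\|_2$. Interpolation with \eqref{eq:Tnorm} gives
\begin{equation}\label{eq:d1}
\|Y\cS[Y]Y\|_p\le C\kappa^{2/p}\eta^{-1}\|\pi Y\|_p .
\end{equation}
On the diagonal blocks, separate $\Pi\cS[Y]=\av YI$ and use \eqref{eq:avg}:
\begin{equation}\label{eq:d2}
\|\pi(Y\cS[Y]Y)\|_p\le C\Psi/\eta+C\beta\|\pi Y\|_p .
\end{equation}

Let $v_{ij}=\sum_m|(YJ_mY)_{ij}|^2$. Let $\Delta^i\in\cB$ have the scalar block $\sum_{k\in m}|Y_{ik}|^2$ at site $m$. Then $v_{ij}\le(Y\Delta^iY^*)_{jj}$, and $\av{\Delta^i}\le2\Psi^2$ by \eqref{eq:rows}. Separating $\Pi\Delta^i$ and averaging over $i$, we get
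\begin{equation}\label{eq:v1}
\|v\|_{p/2}\le C\Psi^2/\eta+C\beta\|Y\|_p^2 .
\end{equation}
For the diagonal blocks we use $v_{ij}\le C\sum_k(|Y_{ik}|^4+|Y_{jk}|^4)$. By H\"older's inequality,
\[
\Big(\sum_k|Y_{ik}|^4\Big)^{p/2}\le\Big(\sum_k|Y_{ik}|^2\Big)^{p/2-1}\sum_k|Y_{ik}|^{p+2}\le CK^2\eta^{-p/2}\|Y_{i\cdot}\|_p^p .
\]
Hence
\begin{equation}\label{eq:v2}
\|\pi v\|_{p/2}\le CK^{4/p}\eta^{-1}\|Y\|_p^2 .
\end{equation}

Put $\Phi=\|Y\|_p^p+K^{-3}\|\pi Y\|_p^p$. The drift of $|Y_{ij}|^p$ is at most $C|Y_{ij}|^{p-1}|(Y\cS[Y]Y)_{ij}|+C|Y_{ij}|^{p-2}v_{ij}$. By \eqref{eq:d1}--\eqref{eq:v2} and H\"older's inequality, the drift of $\Phi$ is at most
\[
C\beta\Phi+\frac C\eta\Big[\big((K^3\kappa^2)^{1/p}+K^{-2/p}\big)\Phi+\Psi\Phi^{1-1/p}+\Psi^2\Phi^{1-2/p}\Big]
\le C\Big(\beta+\frac1{\ell\eta}\Big)\Phi+\frac{C\ell^p\Psi^p}\eta .
\]
The function $\Psi$ increases with $t$, and $\exp\big(C\int(\beta+1/(\ell\eta))\,dt\big)\le CK_0^C$. Optional stopping gives $\E[\Phi(T)/\Psi(T)^p]\le M^{o(1)}$.

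If $|Y|_\infty=K\Psi$ at time $T$, then $\Phi/\Psi^p\ge K^p/(4M^2)$. This event has probability at most $M^{2+o(1)}K^{-p}$. As $p$ is arbitrary, w.h.p.\ the flow reaches its final time with $|Y|_\infty<K\Psi$ and with \eqref{eq:T}. As $\delta$ is arbitrary, the proposition follows. \qed

\section{Proof of Proposition~\ref{prop:wick} (fourth moments)}\label{app:wick}

We work in $(\mathbb C^{2M})^{\otimes4}$ and call its factors \emph{legs}. Let $A^{(l)}$ denote the action of a matrix $A$ on leg $l$. Viewing legs $l,l'$ as a matrix, let $\pi_{ll'}$ and $\cS_{ll'}$ denote the actions of $\pi$ and $\cS$, and let $I_{ll'}$ be the identity matrix. With $e_{m,1},e_{m,2}$ the basis vectors of site $m$, define
\[
E=4M\sum_m e_{m,\alpha_1}\otimes\dots\otimes e_{m,\alpha_4}-\sum_{\{ll',kk'\}}\delta_{\alpha_l\alpha_{l'}}\delta_{\alpha_k\alpha_{k'}}I_{ll'}I_{kk'},
\]
where the last sum runs over the three pairings of the legs. The expression in the proposition is the contraction of $(X\otimes X^*\otimes X\otimes X^*)E$ with $B\otimes B'/(4M^2)$. It thus suffices to prove that
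\[
h=(X_1\otimes X_2\otimes X_3\otimes X_4)E,\qquad X_l\in\{X,X^*\},
\]
satisfies $\E\|h\|^2\prec M^{4-1/6}$.

For a set $\mu$ of zero, one or two disjoint pairs of legs, put $\pi_\mu=\prod_{ll'\in\mu}\pi_{ll'}$ and $n_\mu=\|\pi_\mu h\|$. Define
\[
\mathcal L=\sum_{X_1,\dots,X_4}\sum_\mu\varpi^{|\mu|}n_\mu^2,\qquad\varpi=M^{1-\eps}.
\]
We run the flow \eqref{eq:flow}, with $\tau$ fixed and $X=\sqrt\eta\,Y$, from $\eta=M^{-1/6}$ to $\eta=\tau$. Put $\Lambda=M^{-1/2+\eps/10}$ and $\vartheta=M^{-\eps/3}$. At each time, w.h.p.,
\begin{equation}\label{eq:good}
|X|_\infty\le\Lambda,\qquad|X^*X-I|_\infty\le\vartheta,\qquad\|X\|\le C\sqrt M\kappa\le CM^{1/2-\eps}.
\end{equation}
The weight $\varpi$ is chosen so that $\Lambda\sqrt\varpi$, $\kappa\sqrt{M/\varpi}$ and $\Lambda\|X\|$ are all $O(\vartheta)$.

\emph{Step 1: the initial value.} At $\eta=M^{-1/6}$ we have $\kappa\le M^{-1/12}$.

If $|\mu|\le1$, some leg $l$ is unmatched. Write $h=X_l^{(l)}g$, where $g$ has the identity on that leg. The entries of $g$ are $O_\prec(M^{-1/2})$. Hence $n_\mu^2\prec\|X\|^2M^{3-|\mu|}\prec\kappa^2M^{4-|\mu|}$.

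If $|\mu|=2$, we may take $\mu=\{12,34\}$. The first sum in $E$ is an element $E'$ of $\cB\otimes\cB$, with operator norm $4M$ when viewed as a matrix. The term of the pairing $\mu$ is exactly $(\Pi\otimes\Pi)E'$. Together these two terms contribute $(\eta\cT\otimes\eta\cT')(1-\Pi\otimes\Pi)E'$, where $\cT,\cT'$ correspond to the two pairs. Write
\[
1-\Pi\otimes\Pi=(1-\Pi)\otimes1+\Pi\otimes(1-\Pi).
\]
By Proposition~\ref{prop:ll}, $\|\eta\cT(1-\Pi)\|\prec M^{-1/12}$. Also $\|\eta\cT\|_F\prec1$, since its entries are $O_\prec(1/M)$. So this contribution has norm $O_\prec(M^{11/12})$. Each other pairing contributes at most $C\|X\|\|X\|_F\le CM\kappa$. Altogether $\E\mathcal L\prec M^{4-1/6}$ initially.

\emph{Step 2: the drift.} Let $\omega_l$ be $\omega$ or $\bar\omega$ according as $X_l$ is $X$ or $X^*$. Put
\[
A_{lm}=\omega_l(X_lJ_m)^{(l)},\qquad F_l=\omega_l^2(X_l\cS[X_l])^{(l)},\qquad
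K_{ll'}=\sum_mA_{lm}A_{l'm}=\omega_l\omega_{l'}X_l^{(l)}X_{l'}^{(l')}\cS_{ll'} .
\]
By It\^o's formula, $\eta$ times the drift of $n_\mu^2$ equals
\begin{equation}\label{eq:drift}
-4n_\mu^2+\sum_m\Big\|\sum_l\pi_\mu A_{lm}h\Big\|^2+2\Re\Big(\pi_\mu h,\ \pi_\mu\Big[\sum_lF_l+\sum_{l<l'}K_{ll'}\Big]h\Big).
\end{equation}
We bound every term on the event \eqref{eq:good}.

\emph{Leading terms.} An unmatched leg $l$ gives $\sum_m\|\pi_\mu A_{lm}h\|^2\le(1+C\vartheta)n_\mu^2$. For $ll'\in\mu$, \eqref{eq:Tnorm} gives $\|\pi_\mu K_{ll'}h\|\le(1+C\vartheta)n_\mu$. There are $4-2|\mu|$ unmatched legs, and each pair enters \eqref{eq:drift} with a factor two. So these terms, together with $-4n_\mu^2$, sum to at most $C\vartheta n_\mu^2$.

\emph{Other one-leg terms.} If the rows of $A$ have norm at most $r$, Cauchy--Schwarz gives $\|\pi_{lk}A^{(l)}\|\le\sqrt2r$. For an unmatched leg, $\|\pi_\mu F_lh\|\le C\Lambda\|X\|n_\mu$. For $lk\in\mu$, the row bound and $|X|_\infty\le\Lambda$ give respectively
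\[
\|\pi_\mu F_lh\|\le C\Lambda\,n_{\mu-lk},\qquad\sum_m\|\pi_\mu A_{lm}h\|^2\le C\Lambda^2n_{\mu-lk}^2 .
\]
By Cauchy--Schwarz, the latter also controls all cross terms of the square in \eqref{eq:drift} that involve a matched leg.

\emph{Other terms $K_{ll'}$.} If $l$ and $l'$ are unmatched, then $\|X_l\Delta X_{l'}\|_F\le C\|X\|\|\Delta\|_F$ gives
\[
\|\pi_\mu K_{ll'}h\|\le C\|X\|\,n_{\mu+ll'} .
\]
Suppose next that $lk\in\mu$ with $k\ne l'$. If $g=\pi_{ll'}g$, each entry of $\pi_{lk}X_l^{(l)}g$ involves only two entries of $g$, and each entry of $g$ is used twice. So $\|\pi_{lk}X_l^{(l)}g\|\le C\Lambda\|g\|$. If $l'$ is unmatched, it follows that
\[
\|\pi_\mu K_{ll'}h\|\le C\Lambda\|X\|\,n_{\{ll'\}},\qquad\text{where }|\mu|=1 .
\]
If $l'$ is matched, the row bound on leg $l'$ gives
\[
\|\pi_\mu K_{ll'}h\|\le C\Lambda\,n_{\{ll'\}},\qquad\text{where }|\mu|=2 .
\]

\emph{Cross terms of two unmatched legs.} Moving the factors across the scalar product and summing over $m$ produces $\cS_{ll'}$. With $\nu=\mu+ll'$, this gives
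\[
\Big|\sum_m\big(\pi_\mu A_{lm}h,\pi_\mu A_{l'm}h\big)\Big|\le\|\pi_\nu(X_l^*)^{(l)}h\|\,\|\pi_\nu(X_{l'}^*)^{(l')}h\| .
\]
In the first factor, leg $l$ carries $X_l^*X_l$. By \eqref{eq:ward}, this matrix is a combination of $X$ and $X^*$ with coefficients $O(\sqrt M\kappa)$, plus a matrix $U$ whose rows have norm $O(\eta^{-1/2})$. The combination produces quantities $n_\nu$ that occur in $\mathcal L$. The tensor with $U$ on leg $l$ has entries $O(M\Lambda^2\eta^{-1/2})$, and $\pi_\nu$ keeps $O(M^{3-|\mu|})$ of them. Thus
\[
\varpi^{|\mu|}\|\pi_\nu(X_l^*)^{(l)}h\|^2\le C\frac{M\kappa^2}\varpi\mathcal L+\frac{CM^5\Lambda^4}\eta\le C\vartheta\mathcal L+M^{7/2}.
\]
The second factor is treated in the same way.

Multiply \eqref{eq:drift} by $\varpi^{|\mu|}$ and sum. Each loss of a pair comes with a factor $\Lambda$, and each gain of a pair with a factor $O(\sqrt M\kappa)$. So the drift of $\mathcal L$ is at most $C(\vartheta\mathcal L+M^{7/2})/\eta$ on \eqref{eq:good}. Elsewhere it is bounded by a power of $M$. We take expectations and apply Gronwall's lemma. Since $\vartheta\log M\to0$, we get $\E\mathcal L\prec M^{4-1/6}$ at the final time. \qed

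\section{Proof of Proposition~\ref{prop:loop} (loop equations)}\label{app:loop}

In this appendix, $A\lessapprox B$ means $A\prec\varrho^CB$, where $C$ depends only on $k$. To $w$ we associate $z=2+\lambda^2w$ and the corresponding $u$ in the unit disc. Then $1-u=\lambda\sqrt w+O(\lambda^2\varrho)$. Expanding \eqref{eq:tr} at $u=1$ gives
\begin{equation}\label{eq:sY}
s(w)=\sqrt w-\frac{au}\lambda\av Y+O(\lambda\varrho).
\end{equation}

\emph{Step 1: comparison with a larger scale.} Let $M^{-1/3+\eps}\varrho^{1/2}\le\tau\le M^{-1/3+1/100}$, with $\eps>0$ small and fixed. Let $u_1$ be the point of argument $-\tau$ with $\eta=\tau$, and put $z_1=u_1+1/u_1$ and $X=\sqrt\tau\,Y(u_1)$. Both $|z_1-2|$ and $\Im z_1$ are of order $\tau^2$, and $|z-2|\le C\tau^2$.

Put $V_0=qI+D$ and $c_0=(q^2-1)/b$, and define
\[
\tilde Y(u)=c_0V_0^{-1}\Big(\bQ G(z)\bQ^T-\frac{buV}{q^2-u^2}\Big)V_0^{-1}.
\]
Write $A\simeq A'$ if the two matrices differ by left and right block diagonal factors $I+O(\tau)$. By \eqref{eq:YG}, $Y\simeq\tilde Y$ at $u$, $u_1$ and $\bar u_1$. The derivative of $uV/(q^2-u^2)$ at $u=1$ is $qV_0^2/(q^2-1)^2$. Hence
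\[
\tilde Y(u)=c_0V_0^{-1}\bQ G(z)\bQ^TV_0^{-1}-V_0^{-1}+\frac{1-u}aI+O(\tau^2).
\]
Linear interpolation at $z_1$ and $\bar z_1$ gives
\[
G(z)=\alpha G(z_1)+(1-\alpha)G(\bar z_1)+\chi(H)G(z),\qquad\chi(x)=\frac{(z-z_1)(z-\bar z_1)}{|x-z_1|^2},
\]
with $\alpha=O(1)$. By the second identity in \eqref{eq:YG},
\[
\tilde W:=c_0V_0^{-1}\bQ\chi(H)G(z)\bQ^TV_0^{-1}\simeq W:=XBX^*,\qquad B=\frac{(z-z_1)(z-\bar z_1)}{b(q^2-1)\tau}\bQ G(z)\bQ^T .
\]
The rows of $X$ are bounded w.h.p., so $|W|_\infty\prec\|B\|\le C\tau^3M^{2/3}$. Proposition~\ref{prop:ll} at $u_1$ and $\bar u_1$ now gives, entrywise,
\begin{equation}\label{eq:YW}
Y(u)=yI+W+O_\prec\big((M\tau)^{-1/2}\big),\qquad\text{with a scalar }y=O(\tau).
\end{equation}
Take the smallest admissible $\tau$. Since $\eps$ is arbitrary, \eqref{eq:YW} and \eqref{eq:sY} give
\begin{equation}\label{eq:micro}
|Y(u)|_\infty\lessapprox M^{-1/3},\qquad s(w)\lessapprox1,\qquad\|G(z)\|_F^2=\frac{\Im s(w)}{\lambda^4\Im w}\lessapprox M^{4/3}.
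\end{equation}

\emph{Step 2: covariances of the diagonal blocks.} Now take $\tau=M^{-1/3+1/100}$, and let primes on $Y,W,G,B$ refer to a second point $w'$. We have $\|B\|_F\lessapprox M^{-1/3+3/100}$. By \eqref{eq:YG}, $\|G(z_1)\|_F\le C\|Y(u_1)\|_F\prec M^{2/3-1/200}$.

Next, $c_0\bQ^TV_0^{-2}\bQ=\nu(H)$, where $\nu(x)=(q^2+1-2qbx)/(b(q^2-1))$ and $\nu(2)=a$. On the spectrum of $H$,
\[
|\chi(x)|\le C,\qquad|\nu(x)\chi(x)-a|\le C\frac{|x-z|}{|x-z_1|}+C\tau^2 .
\]
The matrix $\tilde W$ is symmetric, and $\|W-\tilde W\|_F\le C\tau\|G\|_F$. So both $\tr(WW')$ and $\tr(W^TW')$ differ from $a^2\tr(GG')$ by at most
\[
C\|G(z_1)\|_F(\|G\|_F+\|G'\|_F)+C\tau\|G\|_F\|G'\|_F\lessapprox M^{4/3-1/200}.
\]
Moreover $a^2\tr(GG')/(4M^2)=(\lambda/a)^2s[w,w']$. We claim that
\begin{align}
\frac1M\sum_m\tr Y_{[m]}\tr Y'_{[m]}-4\av Y\av{Y'}&=4(\lambda/a)^2s[w,w']+\mathrm{err},\label{eq:c1}\\
\frac1M\sum_m\tr(Y_{[m]}Y'_{[m]})-2\av Y\av{Y'}&=6(\lambda/a)^2s[w,w']+\mathrm{err},\label{eq:c2}
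\end{align}
where $\mathrm{err}\lessapprox M^{-2/3}(M^{-1/200}+M^{6/100}\,\Xi)$.

With $W,W'$ in place of $Y,Y'$, this follows by summing Proposition~\ref{prop:wick} over the appropriate indices. The left sides depend only on the centered blocks $Y_{[m]}-\av YI$. By \eqref{eq:YW}, these differ from the centered blocks of $W$ by $O_\prec(M^{-1/3-1/200})$. Together with \eqref{eq:micro}, this proves the claim. Note that $M^{6/100}\,\E\,\Xi\prec M^{-1/50}$. By Cauchy's formula, \eqref{eq:micro}--\eqref{eq:c2} also control derivatives of $Y$, $s$ and the errors in $w$ and $w'$.

\emph{Step 3: integration by parts.} Since $D=-\sum_m\partial_mJ_m$, every smooth function $F$ of the phases satisfies
\begin{equation}\label{eq:ibp}
\E[\tr(DY)F]=\sum_m\E\big[u\tr(J_mYJ_mY)F+\tr(J_mY)\,\partial_mF\big].
\end{equation}
Take $F=\prod_js(w_j)$, and let $F_j$ be the same product without its $j$th factor. By \eqref{eq:der},
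\[
\partial_mF=\sum_jF_j\,\partial_{w_j}\big[u_j\tr(J_mY(u_j))\big],
\]
where $u_j$ now denotes the point associated with $w_j$.

Each term on the right of \eqref{eq:ibp} contains two explicit factors $J_m$. The tensor $J_m\otimes J_m$ is its mean over $\theta_m$ plus constant multiples of $e^{\pm2i\theta_m}$. In the oscillating parts we integrate by parts once more. By \eqref{eq:der} and \eqref{eq:micro}, $|\partial_mY|_\infty\lessapprox M^{-2/3}$ and $\partial_ms\lessapprox M^{-1/3}$. So these parts contribute $\lessapprox M^{-1}$ per site, and $\lessapprox1$ in total. Replacing the factors $u,u_j$ by one costs the same amount.

For fixed symmetric $2\times2$ matrices $A,A'$, averaging over $\theta_m$ gives
\[
\tr(J_mAJ_mA)\mapsto\tfrac12(\tr A)^2,\qquad\tr(J_mA)\tr(J_mA')\mapsto\tr(AA')-\tfrac12\tr A\tr A' .
\]
Multiply \eqref{eq:ibp} by $\lambda$, and use \eqref{eq:sY}, \eqref{eq:c1}, \eqref{eq:c2} and $2M\lambda^3=a^2$. Up to an error $\lessapprox M^{-1/200}$, the right side becomes
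\[
\E\Big[\big((s(w)-\sqrt w)^2+s'(w)\big)F+2\sum_j\partial_{w_j}s[w,w_j]F_j\Big].
\]
By \eqref{eq:tr} and \eqref{eq:sY}, the left side becomes $-2\sqrt w\,\E[(s(w)-\sqrt w)F]$, up to an error $\lessapprox M^{-1/3}$. Subtracting gives \eqref{eq:loop}. \qed

\section{Proof of \eqref{eq:tight} (absence of outliers)}\label{app:tight}

\emph{Step 1: far from the edge.} Fix a small $\eps>0$. We show that $x_1\le2+M^{-2/3+4\eps}$ w.h.p. Always $x_1\le1/b$. Take $x_*=2\cosh\sigma$ in $[2+M^{-2/3+4\eps},1/b]$, so that $\sigma\ge cM^{-1/3+2\eps}$. Put $\tau=M^{-1/3+\eps}$ and $h=\sigma\tau$. Fix an integer $k>1/\eps$, and consider the $2k$ points $x_*+ijh$ with $1\le|j|\le k$.

The discs of radius $h/2$ around these points correspond to values $u\in\mathbb D_{\eps/2}$ for which $\eta$ and $|1-u^2|$ are of order $\sigma$. By Proposition~\ref{prop:ll}, \eqref{eq:tr}, \eqref{eq:der} and Cauchy's formula, $\partial_m\tr Y\prec\Psi/h$ at these points. Apply \eqref{eq:ibp} with $F=(\tr Y)^{p-1}(\overline{\tr Y})^p$, and use \eqref{eq:tr} and $M\Psi^2\le C/\sigma$. Up to an arbitrarily small power of $M$,
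\[
\sigma\,\E|\tr Y|^{2p}\prec\sigma^{-1}\E|\tr Y|^{2p-1}+(\sigma h)^{-1}\E|\tr Y|^{2p-2}.
\]
As $p$ is arbitrary, $h\tr Y\prec\tau/\sigma+\sqrt{\tau/\sigma}\le CM^{-\eps/2}$.

The divided difference of $\tr G$ at the $2k$ points, multiplied by $-h^{2k}$, equals
\[
\sum_n\prod_{j=1}^k\frac{h^2}{(x_n-x_*)^2+j^2h^2}.
\]
We split $\tr G$ as in \eqref{eq:tr}. The term with $\tr Y$ contributes $O_\prec(M^{-\eps/2})$. The other term is holomorphic and $O(M)$ outside $[-2,2]$, so it contributes $O(M(\tau/\sigma)^{2k})=o(1)$. An eigenvalue within $h$ of $x_*$ would contribute a positive constant. A union bound over a grid of values $x_*$ proves the claim.

\emph{Step 2: near the edge.} It remains to consider points $\xi_n\le CM^{4\eps}$. Let $1\le t\le CM^{4\eps}$, $w=t+i$, $s=s(w)$ and $Z=s^2-w$. From $s^2=Z+t+i$ we obtain
\[
2|\Re s|\Im s\le|Z|+1,\qquad2(\Im s)^2=|s^2|-\Re s^2\le2(|Z|+1).
\]
In particular $|s|\Im s\le2(|Z|+1)$.

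The function $F=Z\bar Z^2$ is a polynomial of degree six in $s(w)$ and $s(\bar w)$. Apply \eqref{eq:loop} to its monomials, with $\eps$ so small that the total error is at most one. Since $\Im w=1$, the moduli of $s'(w)$ and of $\partial_{w'}s[w,w']$ at $w'\in\{w,\bar w\}$ are at most $\Im s$. Therefore
\[
\E|Z|^4\le1+\E\big[|Z|^3\Im s+12|Z|^2|s|\Im s\big]\le C\,\E(1+|Z|)^{7/2}.
\]
It follows that $\E|Z|^4\le C$, uniformly in $t$ and in large $M$.

Suppose that some $\xi_n$ lies in $[t,t+1]$. Then $\Im s\ge1/2$, so $|\Re s|\le|Z|+1$. Hence $t\le(\Re s)^2+|Z|\le2(|Z|+1)^2$. This event has probability at most $C/t^2$. Summing over unit intervals and using Step 1 proves \eqref{eq:tight}. \qed

\begin{thebibliography}{99}
\bibitem{SS} P. J. Schreier and L. L. Scharf, \emph{Statistical Signal Processing of Complex-Valued Data}. Cambridge Univ. Press, 2010.
\bibitem{WR} A. T. Walden and P. Rubin-Delanchy, ``On testing for impropriety of complex-valued Gaussian vectors,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
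\bibitem{CLM} F. Chatelain, N. Le Bihan and J. H. Manton, ``Asymptotic regime for impropriety tests of complex random vectors,'' arXiv:1904.12810.
\bibitem{J} I. M. Johnstone, ``Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence,'' \emph{Ann. Statist.}, vol. 36, 2008.
\bibitem{OK} E. Ollila and V. Koivunen, ``Adjusting the generalized likelihood ratio test of circularity robust to non-normality,'' in \emph{Proc. IEEE SPAWC}, 2009.
\bibitem{HLM} N. Henze, P. Lafaye de Micheaux and S. G. Meintanis, ``Tests for circular symmetry of complex-valued random vectors,'' arXiv:2009.09216.
\bibitem{T} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{PC} F. Pascal, Y. Chitour, J.-P. Ovarlez, P. Forster and P. Larzabal, ``Covariance structure maximum-likelihood estimates in compound Gaussian noise: existence and algorithm analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
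\bibitem{BH} P. Bourgade and J. Huang, ``Loop equations characterize random matrix statistics,'' arXiv:2607.07617.
\bibitem{Ya} F. Yang, ``Sample canonical correlation coefficients of high-dimensional random vectors: local law and Tracy--Widom limit,'' \emph{Random Matrices Theory Appl.}, vol. 11, 2022.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, ``Anisotropic local law for non-separable sample covariance matrices,'' arXiv:2602.17960.
\bibitem{QF} ``Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy--Widom fluctuations at a random edge,'' arXiv:2612.24223.
\bibitem{RKN} E. Romanov, G. Kur and B. Nadler, ``Tyler's and Maronna's M-estimators: non-asymptotic concentration results,'' \emph{J. Multivariate Anal.}, vol. 196, 2023.
\bibitem{HZG} M. Haikin, R. Zamir and M. Gavish, ``Random subsets of structured deterministic frames have MANOVA spectra,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 114, 2017.
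\bibitem{Ku} D. Kunisky, ``Generic MANOVA limit theorems for products of projections,'' arXiv:2301.09543.
\bibitem{Ta} G. Tanner, ``Unitary-stochastic matrix ensembles and spectral statistics,'' \emph{J. Phys. A}, vol. 34, 2001.
\bibitem{vSW} P. von Soosten and S. Warzel, ``Random characteristics for Wigner matrices,'' \emph{Electron. Commun. Probab.}, vol. 24, 2019.
\bibitem{BDH} A. Black, R. Drogin and F. Hern\'andez, ``Self-consistent equations and quantum diffusion for the Anderson model,'' preprint, 2025.
\bibitem{BY} P. Bourgade and H.-T. Yau, ``The eigenvector moment flow and local quantum unique ergodicity,'' \emph{Comm. Math. Phys.}, vol. 350, 2017.
\bibitem{HMY} J. Huang, T. McKenzie and H.-T. Yau, ``Ramanujan property and edge universality of random regular graphs,'' arXiv:2412.20263.
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, ``Optimal local law and central limit theorem for $\beta$-ensembles,'' \emph{Comm. Math. Phys.}, vol. 390, 2022.
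\bibitem{FM} C. Franks and A. Moitra, ``Rigorous guarantees for Tyler's M-estimator via quantum expansion,'' in \emph{Proc. COLT}, 2020.
\bibitem{GLPT} O. Gu\'edon, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, ``On the interval of fluctuation of the singular values of random matrices,'' \emph{J. Eur. Math. Soc.}, vol. 19, 2017.
\bibitem{Tr} J. A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol. 16, 2011.
\end{thebibliography}

\end{document}
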